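# Wasserstein Barycenters of Typical Data: Generic Uniqueness and Resampling Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling method of Heinemann, Munk and Zemel approximates the minimal Fréchet value with an explicit error. Its guarantee for the barycenter itself must allow for non-uniqueness and involves an unquantified constant. We ask whether these difficulties arise for typical data. We show that arbitrary compactly supported measures, however singular, almost surely have a unique 2-Wasserstein barycenter after an arbitrarily small random smooth deformation. Resampling then recovers this barycenter to any fixed accuracy, with a sample size that is polynomial in the number of measures and independent of their supports. Without the deformation, no estimator has this property. For a fixed number of randomly perturbed point clouds we also obtain the parametric rate, with a constant that is quasi-polynomial in the support size.

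## 1 Introduction

Wasserstein barycenters (Agueh and Carlier [1]) are widely used to average geometric data. Their uniqueness and stability are best understood when one of the measures has a density. Many objects that one wishes to average, such as point clouds, contours and filament networks, have none. This paper shows that a generic position of the data can take the place of a density.

### 1.1 Barycenters and Resampling

Let $\mu_1,\dots,\mu_N$, $N\ge2$, be compactly supported probability measures on $\mathbb R^D$. A **barycenter** minimises the Fréchet functional $F(\nu)=\frac1N\sum_iW_2^2(\mu_i,\nu)$, whose minimum we denote by $F^*$. A **plan** is a coupling $\gamma$ of the $\mu_i$. Put
$$
y(u)=\frac1N\sum_{i=1}^Nu_i,\qquad V=\max_\gamma\int|y|^2d\gamma,\qquad \operatorname{def}(\gamma)=V-\int|y|^2d\gamma,
$$
and call $\gamma$ **$\eta$-optimal** if $\operatorname{def}(\gamma)\le\eta$. The coordinates of $y$ are $y_1,\dots,y_D$.

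We use two standard facts (see [1] and Anderes et al. [4]). First, gluing optimal couplings of $\nu$ with each $\mu_i$ gives random variables $Z\sim\nu$ and $X\sim\gamma$, for some plan $\gamma$, with
$$
F(\nu)-F^*=\operatorname{def}(\gamma)+\mathbb E|Z-y(X)|^2. \tag{1}
$$
The barycenters are the measures $y_\#\gamma$ with $\gamma$ optimal. Second, if $u,u'$ lie in the support of an optimal plan, exchanging their $i$-th entries cannot increase $|y(u)|^2+|y(u')|^2$. Expanding the squares gives
$$
|y(u)-y(u')|\ge |u_i-u_i'|/N. \tag{2}
$$
Applied to the average of two optimal plans, (2) shows that distinct optimal plans give distinct barycenters.

Heinemann, Munk and Zemel [9] draw $S$ points from each $\mu_i$, compute a barycenter of the empirical measures, and average $R$ independent repeats linearly. We write $\widehat\mu_{S,R}$ for the result. On a finite set $\mathcal X$ they bound the error in $F$ explicitly. For the squared distance to the set of barycenters, their bound [9, Theorem 3.2] is proportional to $1/(C_P\sqrt S)$, where
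$$
C_P=\frac{N+1}{\operatorname{diam}(\mathcal X)^2}\,\min_v\frac{\operatorname{cost}(v)-F^*}{d_1(v,\mathcal M)}. \tag{3}
$$
Here $v$ runs over the non-optimal vertices of the barycenter linear program, and $d_1(v,\mathcal M)$ is its $\ell_1$-distance to the set of minimisers. A feasible point of this program consists of a probability vector on the centroids $y(u)$, together with couplings of that vector with each $\mu_i$. Its cost is the average of the $N$ transport costs. Explicit lower bounds on $C_P$ are left open in [9].

### 1.2 Uniqueness and Stability

The barycenter is unique if one measure does not charge sets of dimension $D-1$ (Gangbo and Święch [7]; [1]). Stability estimates and estimation rates for the barycenter in general dimension assume densities, usually with further regularity (Carlier et al. [6]; Han and Zhu [8]; Li et al. [12]). Bounds on the objective value need no such assumption ([9]; Portales et al. [15]), but they do not locate the minimiser. For two finitely supported measures, uniqueness for generic support points is known (see Klatt et al. [11]). We know of no corresponding result for $N\ge3$, or for general singular measures even when $N=2$.

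### 1.3 Our Approach

We ask: *for typical data, is the barycenter unique, and how large must $S$ be for resampling to find it?* We give three answers.

1. The barycenter is unique for generic support points and all weights (Theorem 2.2). It is also unique for arbitrary measures after a small random deformation (Theorem 3.1).
2. After a deformation of size $\tau$, a sample size polynomial in $N/\tau$ suffices for any fixed accuracy, whatever the measures are (Theorem 3.1).
3. For $n$ support points in total, inverse-polynomial noise in the positions and weights gives $1/C_P\le n^{O(N\log n)}$ with high probability in fixed dimension (Theorem 4.1).

The deformation does not regularise the measures: atoms remain atoms and curves remain curves. It makes $V$ differentiable, which determines only the conditional means of $y$ given each input. The key observation is that the difference of two optimal plans can then be multiplied by a coordinate of $y$ and remain such a difference. Iterating determines all moments of the barycenter.

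**Generic Costs.** Deducing uniqueness from differentiability of an optimal value is a classical idea (Mañé [13]), recently used for Fréchet means by Huckemann and Lytchak [10]. Generic transport costs are studied by McCann and Rifford [14]. Here the cost is fixed, and $N$ functions of one variable each are perturbed. Our perturbations also cannot split mass, unlike those in the differentiability theory of Alfonsi and Jourdain [3].

**Smoothed Analysis.** Perturbing an arbitrary instance at random follows Spielman and Teng [17], and the bounded-density model of Section 4 follows Beier and Vöcking [5]. Those works perturb the coefficients of an optimisation problem independently. In our setting, the costs of exponentially many tuples depend on only $nD$ random numbers.

### 1.4 Outline

Section 2 gives the uniqueness criterion and treats finite supports. Section 3 covers arbitrary measures, and Section 4 bounds $C_P$. The proofs of four lemmas are deferred to the Appendix.

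## 2 Generic Uniqueness

**Theorem 2.1.** *Suppose that, for each $i$, the conditional mean of $y$ given $u_i$ is the same under all optimal plans. Then the optimal plan and the barycenter are unique.*

*Proof.* After a common translation and dilation, all supports lie in $[0,1]^D$. Let $\gamma,\gamma'$ be optimal and put $\sigma=\gamma-\gamma'$. By assumption, every marginal of $y_d\sigma$ vanishes. Hence the nonnegative measures
$$
\gamma'+y_d\sigma=y_d\gamma+(1-y_d)\gamma',\qquad \gamma-y_d\sigma=(1-y_d)\gamma+y_d\gamma'
$$
are plans. Their sum is $\gamma+\gamma'$, so both are optimal. Thus $y_d\sigma$ is again a difference of optimal plans.

By induction, the same holds for $P(y)\sigma$ for every monomial $P$. In particular $\int P(y)\,d\sigma=0$. Therefore $y_\#\gamma=y_\#\gamma'$, and $\gamma=\gamma'$ by (2). ∎

For finite supports we use the following notation. Write $\mu_i=\sum_{a\in I_i}b_a\delta_{x_a}$, with disjoint label sets $I_i$ of size at least two. Let $n=\sum_i|I_i|$, and let $\Omega=\prod_iI_i$ be the set of tuples. The marginal map
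$$
(A\sigma)_a=\sum_{\omega\ni a}\sigma(\omega),\qquad\sigma\in\mathbb R^\Omega,
$$
has rank $n-N+1$. Its range consists of the vectors with equal sums over the blocks $I_i$.

A **basis** is a set $\Gamma\subset\Omega$ such that $A$ maps $\mathbb R^\Gamma$ bijectively onto this range. Denote the inverse by $B=B_\Gamma$, and put
$$
\sigma_\omega=\delta_\omega-BA\delta_\omega,\qquad \Delta(\omega)=-\langle|y|^2,\sigma_\omega\rangle .
$$
Every plan $\gamma$ satisfies
$$
\gamma-Bb=\sum_{\omega\notin\Gamma}\gamma(\omega)\sigma_\omega,\qquad
\langle|y|^2,Bb-\gamma\rangle=\sum_{\omega\notin\Gamma}\gamma(\omega)\Delta(\omega). \tag{4}
$$
Call $\Gamma$ **admissible** if $\Delta\ge0$. This does not depend on $b$. By linear programming duality, each weight vector $b$ has an admissible basis with $Bb\ge0$.

Call the positions **generic** if $\Delta(\omega)\ne0$ for every basis $\Gamma$ and every $\omega\notin\Gamma$. In that case, (4) shows that $Bb$ is the unique optimal plan whenever $\Gamma$ is admissible and $Bb\ge0$.

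**Theorem 2.2.** *Fix distinct support points for $\mu_N$. Outside the zero set of a nonzero polynomial in the remaining support points, the positions are generic. The barycenter is then unique for all weights simultaneously, and in particular in every resampled problem.*

*Proof.* Fix a basis $\Gamma$ and $\omega\notin\Gamma$. It suffices to show that the polynomial $\Delta(\omega)$ is nonzero. The vector $\sigma=\sigma_\omega$ spans the kernel of $A$ on $\mathbb R^{\Gamma\cup\{\omega\}}$. Consequently, every function $z$ on $\Omega$ with $A(z\sigma)=0$ is constant on $\operatorname{supp}\sigma$.

For labels $a,c$ in different blocks, let $\sigma_{ac}$ be the $\sigma$-mass of the tuples containing both. Since $A\sigma=0$,
$$
\Delta(\omega)=-\frac2{N^2}\sum_{i<j}\ \sum_{a\in I_i,\,c\in I_j}\sigma_{ac}\langle x_a,x_c\rangle .
$$
Suppose this vanishes identically. Then $\sigma_{ac}=0$ for $a,c\notin I_N$, and $\sum_{c\in I_N}\sigma_{ac}x_c=0$ for $a\notin I_N$.

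The second identity gives $A(z\sigma)=0$ when $z$ is any coordinate of the last point of the tuple. The last label is therefore constant on $\operatorname{supp}\sigma$, and $A\sigma=0$ implies $\sigma_{ac}=0$ for $c\in I_N$ as well. Now $A(z\sigma)=0$ when $z$ is the indicator of containing any given label. Hence $\sigma$ is supported on one tuple, which contradicts $A\sigma=0$ and $\sigma(\omega)=1$. ∎

**Remark 2.3.** Two supports cannot be held fixed. Take $\mu_1$ and $\mu_2$ uniform on $\{\pm e_1\}$ and $\{\pm e_2\}$, and let each other measure put all its weight on one point. Then every plan is optimal.

## 3 Randomly Deformed Measures

Let $\mu_1,\dots,\mu_N$ be arbitrary probability measures on $U=[0,1]^D$. Fix $s>D+1$ and $\tau\in(0,1]$, and define
$$
f_i(u)=u+\tau\sum_{k\in\mathbb N_0^D}\lambda_k\,\xi_{ik}\,\psi_k(u),\qquad \psi_k(u)=\prod_{d=1}^D\cos(\pi k_du_d).
$$
The $\xi_{ik}$ are independent and uniform on $[-1,1]^D$. The $\lambda_k$ are proportional to $(1+|k|_\infty)^{-s}$ and sum to one. Thus $f_i(U)\subset[-1,2]^D$, and $f_i-\mathrm{id}$ is $O(\tau)$ in $C^r$ for every integer $r<s-D$. For small $\tau$, each $f_i$ is bi-Lipschitz.

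In this section $F$, $V$ and $\widehat\mu_{S,R}$ refer to the deformed measures $(f_i)_\#\mu_i$. Constants $C$ depend only on $D$ and $s$, and may change from line to line.

**Theorem 3.1.** *Almost surely, the deformed measures have a unique optimal plan and a unique barycenter $\mu^*$. Moreover, let $\varepsilon,\delta\in(0,1)$ and*
$$
S_0=\Big(\frac N{\tau\delta}\Big)^{\exp(C/\varepsilon^2)} .
$$
*With probability at least $1-\delta$ over the deformation:*

*(i) every $\nu$ with $F(\nu)-F^*\le1/S_0$ satisfies $W_2^2(\nu,\mu^*)\le\varepsilon$;*

*(ii) $\mathbb E\,W_2^2(\widehat\mu_{S,R},\mu^*)\le\varepsilon$ for all $S\ge S_0$ and $R\ge1$, where the expectation is over the resampling.*

For $N=2$, the first assertion is generic uniqueness of quadratic optimal transport plans between arbitrary compactly supported measures.

**Remark 3.2.** Without deformation, no estimator satisfies (ii), even when the barycenter is unique. Let $t_j=j\bmod2$, and consider the points $x_j=(j/m,t_j,0)$ and $z_j=(j/m,0,t_j)$ in $\mathbb R^3$. Let $\mu_1$ be uniform on $x_0,\dots,x_{m-1}$. Let $\mu_2$ be uniform either on $z_0,\dots,z_{m-1}$ or on $z_1,\dots,z_m$.

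Since $\langle x_j,z_l\rangle=jl/m^2$, the monotone matching is the unique optimal plan. The last two coordinates of the barycenter lie in $\{(0,0),(\frac12,\frac12)\}$ in the first case, and in $\{(0,\frac12),(\frac12,0)\}$ in the second. The two barycenters are therefore at distance at least $1/2$, although the two choices of $\mu_2$ differ by only $1/m$ in total variation. By Le Cam's two-point bound, any estimator using at most $m/2$ draws per measure has expected squared error at least $1/64$ in one of the cases.

**Remark 3.3.** Affine deformations do not suffice for uniqueness. The following example uses joint mixability (see Wang and Wang [18]). Let $\mu_i$, $i=1,2,3$, be uniform on the points $c_i+t_iv_i$ with $t_i\in\{-1,0,1\}$. Assume $\langle v_i,v_j\rangle=-\frac12+\epsilon_{ij}$ with $|\epsilon_{ij}|<1/18$. This is an open condition, met by three planar unit vectors at angles of $120^\circ$.

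Put $T=t_1+t_2+t_3$. Up to a sum of functions of one $t_i$ each,
$$
9|y|^2=-\tfrac12T^2+T\sum_{i<j}\epsilon_{ij}(t_i+t_j-t_l),
$$
where $l$ is the third index. The right-hand side is negative unless the integer $T$ is zero. So the uniform distributions on the cyclic shifts of $(-1,0,1)$ and on those of $(1,0,-1)$ are both optimal.

For the proof of Theorem 3.1, we take plans to be couplings of the undeformed $\mu_i$ and set $y(u)=\frac1N\sum_if_i(u_i)$. By gluing, every coupling of the deformed measures is the image of such a plan. Hence $V$ and (1) are unchanged.

For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int\varphi\,d\sigma$ over 1-Lipschitz $\varphi$ with $|\varphi|\le1$. On $U^N$ we use the metric $\frac1N\sum_i|u_i-u_i'|$, for which $y$ is $C$-Lipschitz. Writing $\sigma_i$ for the marginals of $\sigma$, define
$$
[\sigma]=\frac1N\sum_i\|\sigma_i\|_*,\qquad
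w(\eta)=\sup_{\gamma,\gamma'\ \eta\text{-optimal}}\ \max_d\,[y_d(\gamma-\gamma')].
$$
We need three lemmas, proved in the Appendix. The first concerns a single random coefficient, with the set of plans held fixed. It will also be used in Section 4.

**Lemma 3.4.** *Suppose $y=y^0+h\xi\psi e_d$, where $h>0$, the functions $y^0,\psi$ are fixed and continuous, and $|\psi|\le1$. Assume that $|y_d|\le3$ whenever $|\xi|\le2$. If $\xi\in[-1,1]$ has density at most $\kappa$, then for $0<\eta\le1$,*
$$
\mathbb E\sup_{\gamma,\gamma'\ \eta\text{-optimal}}\Big|\int\psi y_d\,d(\gamma-\gamma')\Big|\le(6\kappa+h^{-1})\sqrt\eta .
$$

**Lemma 3.5.** *Let $\beta=1/(8(D+s))$. Then $\mathbb E\,w(\eta)\le C(N/\tau)\eta^\beta$ for $0<\eta\le1$.*

The third lemma is an approximate form of the multiplication in Theorem 2.1. Put $g_d=(y_d+1)/3$, so that $g=(g_1,\dots,g_D)$ takes values in $U$.

**Lemma 3.6.** *There is $C_0=C_0(D,s)\ge1$ with the following property. If $\gamma^*$ is optimal and $\gamma$ is $\eta$-optimal, then for each $d$ there is an $(\eta+C_0w(\eta))$-optimal plan $\gamma^+$ with*
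$$
\|\gamma^+-\gamma^*-g_d(\gamma-\gamma^*)\|_*\le C_0w(\eta).
$$

*Proof of Theorem 3.1.* Letting $\eta\downarrow0$ in Lemma 3.5 gives $w(0)=0$ almost surely. Pushing forward by $(f_1,\dots,f_N)$ yields the hypothesis of Theorem 2.1, and hence uniqueness.

For an integer $m$ to be chosen, put $\ell=Dm$ and $G=C\ell N/(\tau\delta)$. Define, backwards,
$$
\eta_\ell=4^{-\ell},\qquad \eta_j=(\eta_{j+1}/G)^{1/\beta}\quad(0\le j<\ell).
$$
This sequence increases in $j$, and $\eta_0\ge(4^\ell G)^{-2\beta^{-\ell}}$. If the constant in $G$ is large enough, Lemma 3.5 and Markov's inequality show that, with probability at least $1-\delta$,
$$
\eta_j+C_0w(\eta_j)\le G\eta_j^\beta=\eta_{j+1}\qquad\text{for all }j<\ell. \tag{5}
$$
We work on this event.

Let $\gamma_0$ be $\eta_0$-optimal, and let $P_0=g_{d_1}\cdots g_{d_r}$ with $r\le\ell$. Obtain $\gamma_j$ from $\gamma_{j-1}$ by Lemma 3.6 with $d=d_j$. By (5), $\gamma_j$ is $\eta_j$-optimal. The function $P_j=g_{d_{j+1}}\cdots g_{d_r}$ is bounded by one and is $C\ell$-Lipschitz, so
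$$
\Big|\int P_{j-1}\,d(\gamma_{j-1}-\gamma^*)-\int P_j\,d(\gamma_j-\gamma^*)\Big|\le C\ell\,4^{-\ell}.
$$
Since $P_r=1$, summing over $j$ gives $|\int P_0\,d(\gamma_0-\gamma^*)|\le C\ell^24^{-\ell}$.

Let $\varphi$ be 1-Lipschitz on $U$ with $\varphi(0)=0$. Its tensor Bernstein polynomial of order $m$ has degree at most $\ell$ and approximates $\varphi$ within $\sqrt{D/(4m)}$. Its monomial coefficients have total absolute value at most $\sqrt D\,3^\ell$. By Kantorovich–Rubinstein duality,
$$
W_2^2(y_\#\gamma_0,\mu^*)\le C\,W_1(g_\#\gamma_0,g_\#\gamma^*)\le Cm^{-1/2}+C\ell^2(3/4)^\ell\le Cm^{-1/2}.
$$
Together with (1), this shows that $F(\nu)-F^*\le\eta_0$ implies $W_2^2(\nu,\mu^*)\le Cm^{-1/2}$. Choose $m=\lceil C/\varepsilon^2\rceil$ so that the last bound is at most $\varepsilon/2$. Then $\eta_0\ge(N/(\tau\delta))^{-\exp(C/\varepsilon^2)}$, which proves (i).

For (ii), all measures involved live on $[-1,2]^D$. There $W_2^2$ is $C$-Lipschitz in each argument with respect to $W_1$. A partition into cubes of side $S^{-1/(D+2)}$ shows that each empirical measure has expected $W_1$-error at most $CS^{-1/(D+2)}$. The excess in $F$ of an empirical barycenter is at most twice the uniform distance between $F$ and its empirical version. By convexity of $F$, therefore,
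$$
\mathbb E\,F(\widehat\mu_{S,R})-F^*\le CS^{-1/(D+2)}.
$$
Markov's inequality gives $\mathbb E\,W_2^2(\widehat\mu_{S,R},\mu^*)\le\varepsilon/2+CS^{-1/(D+2)}/\eta_0$. Enlarging the constant in $S_0$ proves (ii). ∎

## 4 Randomly Perturbed Point Clouds

We return to the notation of Section 2. Assume that the $nD$ coordinates of the support points are independent, with densities on $[0,1]$ bounded by $\kappa$. Independently, let the $N$ weight vectors be independent Dirichlet vectors with parameters $\alpha_a\ge1$, and put $L=\sum_a\alpha_a$.

For example, start from arbitrary images. Move each pixel uniformly within a cube of side $1/\kappa$ in $[0,1]^D$, and take $\alpha_a$ to be one plus a large multiple of its grey value.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds. For $\delta\in(0,1)$, let*
$$
Q=nD\kappa L/\delta,\qquad K=Q^{c_0N\log n}.
$$
*With probability at least $1-\delta$, the barycenter $\mu^*$ is unique, it has exactly $n-N+1$ atoms, $C_P\ge1/K$, and for all $S,R\ge1$,*
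$$
\mathbb E\,\|\widehat\mu_{S,R}-\mu^*\|_1\le K\big((RS)^{-1/2}+e^{-S/K}\big). \tag{6}
$$
*The expectation is over the resampling.*

**Remark 4.2.** The bounds in [9] do not improve with $R$, and the simulations there favour $R=1$. In (6), repeats count as much as samples once the exponential term is negligible.

The main task is to bound the inverse $B$ of the optimal basis, for which Cramer's rule gives only a bound exponential in $n$. The next lemma, proved in the Appendix, supplies the probabilistic input. Its part (c) says that multiplication by $y_d$ preserves smallness of the marginals.

**Lemma 4.3.** *Put $\zeta=Q^{-2N-2}$. With probability at least $1-4/Q$, the positions are generic and the optimal plan $\gamma^*=B_\Gamma b$, with $\Gamma$ admissible, satisfies:*

*(a) $\gamma^*(\omega)\ge Q^{-2}$ for all $\omega\in\Gamma$;*

*(b) $|y(\omega)-y(\omega')|_\infty\ge Q^{-4}$ for distinct $\omega,\omega'\in\Gamma$, and $|y_1(\omega)-y_1(\omega')|\ge\zeta$ for distinct $\omega,\omega'\in\Omega$;*

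*(c) $\|A((y_d-z)\sigma)\|_1\le Q^5\|A\sigma\|_1$ for all $\sigma\in\mathbb R^\Gamma$, $z\in[0,1]$ and $d\le D$.*

**Lemma 4.4.** *Let $J=\lfloor\log_2n\rfloor+1$ and $K_0=Q^{10N+9NJ}$. Under (b) and (c), $\|\sigma\|_1\le K_0\|A\sigma\|_1$ for all $\sigma\in\mathbb R^\Gamma$.*

*Proof.* Set $\Gamma_0=\Gamma$. Call a label heavy at stage $j$ if it occurs in more than $2N$ tuples of $\Gamma_j$. Let $\Gamma_{j+1}$ consist of the tuples of $\Gamma_j$ all of whose labels are heavy.

There are at most $|\Gamma_j|/2$ heavy labels. The columns of $A$ indexed by $\Gamma_{j+1}$ are linearly independent and supported on these labels. Hence $|\Gamma_{j+1}|\le|\Gamma_j|/2$, and $\Gamma_J$ is empty.

Let $\omega\in\Gamma_j\setminus\Gamma_{j+1}$, and pick a label $a\in\omega$ that is not heavy. For each other $\omega'\in\Gamma_j$ containing $a$, choose a coordinate $d$ in which $y(\omega)$ and $y(\omega')$ differ by at least $Q^{-4}$. Let $P$ be the product of the fewer than $2N$ corresponding factors
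$$
\frac{y_d-y_d(\omega')}{y_d(\omega)-y_d(\omega')}.
$$
Then $|P|\le Q^{8N}$, and repeated use of (c) gives $\|A(P\sigma)\|_1\le Q^{18N}\|A\sigma\|_1$. The contribution of $\Gamma_j$ to $(A(P\sigma))_a$ is exactly $\sigma(\omega)$. Therefore
$$
|\sigma(\omega)|\le Q^{8N}E_j,\qquad E_j:=Q^{10N}\|A\sigma\|_1+\sum_{\omega'\in\Gamma\setminus\Gamma_j}|\sigma(\omega')|.
$$
It follows that $E_{j+1}\le(1+nQ^{8N})E_j\le Q^{9N}E_j$. Since $\|\sigma\|_1\le E_J$, the claim follows. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3, which gives uniqueness and the number of atoms.

We first bound $\Delta(\omega)$ from below for $\omega\notin\Gamma$. The vector $BA\delta_\omega$ has total mass one and $\ell_1$-norm at most $NK_0$. By (b), the vector $(y_1-y_1(\omega))\sigma_\omega$, which is supported on $\Gamma$, has norm at least $\zeta$. Since $A\sigma_\omega=0$, Lemma 4.4 yields
$$
\|A(y_1\sigma_\omega)\|_1\ge\zeta/K_0.
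$$
By (a), $\gamma^*+\sigma_\omega/(NK_0Q^2)$ is a plan, and it is $\Delta(\omega)$-optimal. Consequently, $\Delta(\omega)\le\eta$ implies
$$
Z(\eta):=\sup_{\gamma,\gamma'\ \eta\text{-optimal}}\|A(y_1(\gamma-\gamma'))\|_1\ge\frac{\zeta}{NK_0^2Q^2}.
$$

Apply Lemma 3.4 to the first coordinate of each $x_a$, conditionally on all other variables, with $h=1/N$ and $\psi(\omega)=\mathbf 1_{a\in\omega}$. This gives the unconditional bound $\mathbb EZ(\eta)\le n(6\kappa+N)\sqrt\eta\le Q^2\sqrt\eta$. Choose
$$
\sqrt\eta=\zeta/(2NK_0^2Q^5).
$$
Outside a further event of probability at most $1/Q$, we obtain $\Delta(\omega)>\eta$ for all $\omega\notin\Gamma$. The total failure probability is at most $5/Q\le\delta$, because $L\ge n\ge4$. By (4), every plan now satisfies
$$
\|\gamma-\gamma^*\|_1\le(1+NK_0)\,\eta^{-1}\operatorname{def}(\gamma). \tag{7}
$$

Next, let $v$ be feasible for the linear program in (3). Glue its $N$ couplings into a joint law $\rho$ of a centroid $z$ and a tuple $\omega\sim\gamma$. As in (1),
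$$
\operatorname{cost}(v)-F^*=\operatorname{def}(\gamma)+\int|z-y(\omega)|^2d\rho .
$$
Let $\rho^*=(y,\mathrm{id})_\#\gamma^*$. Distinct centroids are at least $\zeta$ apart, so (7) gives
$$
\|\rho-\rho^*\|_1\le2\rho(z\ne y(\omega))+\|\gamma-\gamma^*\|_1\le K_1(\operatorname{cost}(v)-F^*),
$$
where $K_1=2\zeta^{-2}+(1+NK_0)/\eta$. The point $v$ consists of $N+1$ marginals of $\rho$, and the same marginals of $\rho^*$ form a minimiser. Hence $d_1(v,\mathcal M)\le(N+1)\|\rho-\rho^*\|_1$, and $C_P\ge1/(DK_1)$.

Finally, let $\widehat b$ be the empirical weights in one repeat, and let $\widehat\gamma$ be their optimal plan. If $\|\widehat b-b\|_1\le1/(K_0Q^2)$, then $B\widehat b\ge0$ by (a), so $\widehat\gamma=B\widehat b$. In any case, $\|\widehat\gamma-B\widehat b\|_1\le1+NK_0$. The average of $\widehat b$ over the repeats has expected $\ell_1$-error at most $n/\sqrt{RS}$. Linearity of $B$ and Hoeffding's inequality give
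$$
\mathbb E\|\widehat\mu_{S,R}-\mu^*\|_1\le\frac{nK_0}{\sqrt{RS}}+2n(1+NK_0)\exp\Big(-\frac{2S}{(nK_0Q^2)^2}\Big).
$$
All constants that occur are $Q^{O(N\log n)}$. ∎

## 5 Conclusion and Outlook

Non-uniqueness of the 2-Wasserstein barycenter is exceptional, even among singular measures of a prescribed geometric type. For typical data, resampling locates the barycenter itself, with guarantees that require no densities.

These guarantees concern the perturbed data, so they do not bound $C_P$ on an exactly regular grid. The constants are also too large to calibrate $S$ in practice. We do not know whether the doubly exponential dependence on the accuracy in Theorem 3.1 can be improved, or whether $K$ in Theorem 4.1 can be made polynomial. Finally, the multiplication argument uses that the derivatives with respect to all $N$ measures involve the same function $y$. Extending it to exponents $p\ne2$ with $N\ge3$ appears to need a new idea.

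## Appendix: Auxiliary Proofs

*Proof of Lemma 3.4.* As a function of $\xi$, the value $V$ is convex, and it is $6h$-Lipschitz on $[-2,2]$. If $\gamma$ is $\eta$-optimal at $\xi$, expanding the square gives
$$
V(\xi\pm t)\ge V(\xi)-\eta\pm2th\int\psi y_d\,d\gamma .
$$
Use the upper sign for $\gamma$ and the lower sign for $\gamma'$. The supremum in the lemma is then at most
$$
\frac{V(\xi+t)+V(\xi-t)-2V(\xi)+2\eta}{2th}.
$$
For $0<t\le1$, the second difference is nonnegative. Its integral over $\xi\in[-1,1]$ is at most $t^2$ times the increase of $V'$ on $(-2,2)$, hence at most $12ht^2$. The expectation is therefore at most $6\kappa t+\eta/(th)$. Take $t=\sqrt\eta$. ∎

*Proof of Lemma 3.5.* Let $\varphi$ be 1-Lipschitz on $U$ with $|\varphi|\le1$. Extend it evenly and 2-periodically in each variable. Its tensor Fejér mean of order $J$ approximates it within $CJ^{-1/2}$. This mean is a combination of the $\psi_k$ with $|k|_\infty<J$, with coefficients bounded by $2^D$. Hence, for plans $\gamma,\gamma'$,
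$$
\|(y_d(\gamma-\gamma'))_i\|_*\le CJ^{-1/2}+2^D\sum_{|k|_\infty<J}\Big|\int\psi_k(u_i)\,y_d\,d(\gamma-\gamma')\Big|.
$$
Apply Lemma 3.4 to the $d$-th coordinate of $\xi_{ik}$, conditionally on all other coefficients, with $\kappa=1/2$ and $h=\tau\lambda_k/N$. We obtain
$$
\mathbb E\,w(\eta)\le CJ^{-1/2}+CJ^{D+s}(N/\tau)\sqrt\eta .
$$
Choose $J=\lceil\eta^{-1/(4(D+s))}\rceil$. ∎

*Proof of Lemma 3.6.* We first show that any nonnegative measure $\rho$ on $U^N$ lies within $3\sqrt D\,e$ of a plan in $\|\cdot\|_*$, where $e=[\rho-\gamma^*]$.

The mass of $\rho$ differs from one by at most $e$. If the mass is zero, any plan will do. Otherwise, normalise $\rho$ to a probability measure $\bar\rho$, which changes it by at most $e$ in total variation norm. Since $W_1\le\sqrt D\,\|\cdot\|_*$ for probability measures on $U$,
$$
\frac1N\sum_iW_1(\bar\rho_i,\mu_i)\le2\sqrt D\,e.
$$
Gluing $W_1$-optimal couplings to the $N$ coordinates of $\bar\rho$ gives the required plan.

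Now consider
$$
\rho^+=\gamma^*+g_d(\gamma-\gamma^*),\qquad\rho^-=\gamma-g_d(\gamma-\gamma^*).
$$
Both are nonnegative, their sum is $\gamma+\gamma^*$, and $[\rho^\pm-\gamma^*]\le w(\eta)$. Choose plans $\gamma^\pm$ with $\|\gamma^\pm-\rho^\pm\|_*\le3\sqrt D\,w(\eta)$. As $|y|^2$ is bounded by $C$ and is $C$-Lipschitz,
$$
\operatorname{def}(\gamma^+)\le\operatorname{def}(\gamma^+)+\operatorname{def}(\gamma^-)\le\operatorname{def}(\gamma)+Cw(\eta).\qquad∎
$$

*Proof of Lemma 4.3.* The positions are almost surely generic, by Theorem 2.2 and Fubini's theorem.

(a) Fix generic positions. The simplices $\{b:B_\Gamma b\ge0\}$, with $\Gamma$ admissible, cover the $(n-N)$-dimensional polytope of weights. Their interiors are disjoint by uniqueness.

Contract each simplex towards its centre by the factor $1-\theta$. On the image, all entries of $B_\Gamma b$ on $\Gamma$ are at least $\theta/n$. The contraction has Jacobian $(1-\theta)^{n-N}$. It multiplies the density, which is proportional to $\prod_ab_a^{\alpha_a-1}$, by at least $(1-\theta)^{L-n}$. The images thus have total probability at least $1-L\theta$. With $\theta=nQ^{-2}$, (a) fails with probability at most $1/Q$.

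(b) By a union bound, the first coordinates of all support points are $Q^{-3}$-separated except with probability $n^2\kappa Q^{-3}\le1/Q$. Under (a), $\Gamma$ is the support of $\gamma^*$. Then (2) gives the first claim, because $N\sqrt D\le Q$.

For $\omega\ne\omega'$, the difference $y_1(\omega)-y_1(\omega')$ has density at most $N\kappa$. The second claim therefore fails with probability at most $n^{2N}N\kappa\zeta\le1/Q$.

(c) Fix a label $a$, a coordinate $d$, and distinct labels $c,c'$ in one block. Put
$$
\bar b=b_c+b_{c'},\qquad T=\big(A(y_dB(e_c-e_{c'}))\big)_a .
$$
Condition on $\bar b$ and on everything else except $\xi=(x_a)_d$ and $t=b_c/\bar b$. The variable $t$ has a Beta distribution, whose density is at most $\alpha_c+\alpha_{c'}-1$. Hence $(\xi,t)$ has density at most $\kappa L$.

The value $V(\xi,t)$ is convex in $\xi$ and concave in $t$. For almost every conditioning, the optimal basis is locally constant on an open subset $O$ of the unit square of full measure. On $O$ we have $V=\langle|y|^2,Bb\rangle$, and
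$$
V_\xi=\tfrac2N(A(y_d\gamma^*))_a\in[0,\tfrac2N],\qquad V_{tt}=0,\qquad V_{\xi t}=\tfrac{2\bar b}NT.
$$
Also $|V_t|\le\bar bD$, since relabelling mass from $c'$ to $c$, or back, changes the objective by at most $D$ per unit mass.

The map $\Phi=(V_\xi,-V_t)$ is monotone on $O$, as for every convex–concave function (Rockafellar [16]; see Alberti and Ambrosio [2] for area formulas for monotone maps). Its Jacobian is $V_{\xi t}^2$.

Moreover, $\Phi$ is injective where this Jacobian is nonzero. Indeed, suppose $\Phi(z)=\Phi(z')$ at two distinct such points. For small $\epsilon>0$, the inverse function theorem gives $z''$ near $z$ with $\Phi(z'')=\Phi(z')-\epsilon(z-z')$. Then $\langle\Phi(z'')-\Phi(z'),z''-z'\rangle<0$, contradicting monotonicity.

The image of $\Phi$ lies in a rectangle of area $4\bar bD/N$. A change of variables therefore gives $\iint\bar bT^2\,d\xi\,dt\le ND$, and so
$$
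\mathbb E[\bar bT^2]\le ND\kappa L\le Q.
$$
There are at most $n^3D\le Q^3$ choices of $(a,d,c,c')$. With probability at least $1-1/Q$, all of them satisfy $\bar bT^2\le Q^5$. Under (a) we have $\bar b\ge Q^{-2}$, and hence $|T|\le Q^4$.

Now let $\sigma\in\mathbb R^\Gamma$ have total mass $\lambda$, so that $N|\lambda|\le\|A\sigma\|_1$. The vector $A\sigma-\lambda b$ has zero block sums and norm at most $2\|A\sigma\|_1$. It is thus a combination of vectors $e_c-e_{c'}$ whose coefficients have total absolute value at most $\|A\sigma\|_1$. Since $\sigma=B(A\sigma-\lambda b)+\lambda\gamma^*$ and $\|A(y_d\gamma^*)\|_1\le N$, we conclude that, for $z\in[0,1]$,
$$
\|A((y_d-z)\sigma)\|_1\le(nQ^4+2)\|A\sigma\|_1\le Q^5\|A\sigma\|_1.\qquad∎
$$
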